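# ON THE BLOCK SIZE OF SEMIDEFINITE REPRESENTATIONS OF THETA BODIES

Claude

*Autonomous unpublished manuscript*

**Abstract** Fujie and Tamura described the theta body of a graph by infinitely many convex quadratic inequalities. We ask whether finitely many second-order cone constraints, or finitely many small linear matrix inequalities, describe it exactly when auxiliary variables are allowed. If deleting $k$ vertices leaves a chordal graph, matrices of order $k+1$ suffice, and this bound is sharp. In contrast, there are graphs on $n$ vertices which become bipartite after deleting one vertex and which require matrices of order $\Omega(n)$, however many are used.

## 1. Introduction

Let $G=(V,E)$ be a finite simple graph with complement $\overline G$. For $x\in\mathbb R^V$ and $C\subseteq V$, we write $x(C)=\sum_{i\in C}x_i$. A graph is *chordal* if all its induced cycles are triangles. For real symmetric matrices, $A\succeq B$ means that $A-B$ is positive semidefinite. A *linear matrix inequality* (LMI) of order $k$ is a constraint $A(x)\succeq O$, where $A(x)$ is a symmetric $k\times k$ matrix depending affinely on $x$.

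The *theta body* $\mathrm{TH}(G)$ is the convex relaxation of the stable set polytope due to Grötschel, Lovász and Schrijver. The following description can serve as its definition.

**Theorem 1.1 ([11])** *$\mathrm{TH}(G)$ consists of the vectors $(Y_{ii}\mid i\in V)$, where $Y\succeq O$ is indexed by $\{0\}\cup V$ and satisfies*
$$Y_{00}=1,\qquad Y_{0i}=Y_{ii}\ \ (i\in V),\qquad Y_{ij}=0\ \ (ij\in E).\tag{1}$$

**Theorem 1.2 ([8])** (i) *$\mathrm{TH}(G)$ is a polytope exactly when $G$ is perfect.*
(ii) *$\mathrm{TH}(\overline G)=\{y\ge 0\mid y^{\mathrm T}x\le 1\text{ for all }x\in \mathrm{TH}(G)\}$.*

Fujie and Tamura reproved (i) from the next representation.

**Theorem 1.3 ([5])** *$\mathrm{TH}(G)$ is the solution set of the convex quadratic inequalities $x^{\mathrm T}Mx\le\sum_i M_{ii}x_i$, where $M\succeq O$ and $M_{ij}=0$ for all distinct nonadjacent $i,j$.*

With auxiliary variables, a convex quadratic inequality, and more generally a second-order cone constraint, is a system of LMIs of order 2. Thus $\mathrm{TH}(G)$ is described by one LMI of order $|V|+1$, and also by infinitely many LMIs of order 2. In this paper, we ask how small the order can be if the number of LMIs must be finite.

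The *semidefinite extension degree* $\operatorname{sxdeg}K$ of a convex set $K$ is the least $k\ge1$ such that $K$ is a projection of the solution set of finitely many LMIs of order at most $k$ [1]. Put
$$s(G)=\operatorname{sxdeg}\mathrm{TH}(G).$$
Then $s(G)\le|V|+1$, and $s(G)=1$ exactly for perfect graphs. Moreover, $s(G)\le2$ exactly when $\mathrm{TH}(G)$ is second-order cone representable. Our first result shows that the maximum of $s(G)$ over graphs on $n$ vertices is $\Theta(n)$.

**Theorem 1.4** (i) *For every $k\ge1$, there is a 3-colorable graph $G_k$ on $4k+5$ vertices with $s(G_k)\ge k+1$.*
(ii) *A uniformly random graph $G$ on $n$ labeled vertices satisfies $s(G)\ge\frac15\log_2 n$ with probability tending to 1.*

In particular, a graph on 13 vertices has a theta body with no second-order cone representation.

In view of Theorem 1.2, one might expect $s(G)$ to be small when $G$ is nearly perfect. In fact, the graphs that are one vertex away from being bipartite already produce every theta body, with only a linear loss in size. The *tangent cone* of $K$ at $\bar x\in K$ is the closed convex cone generated by $K-\bar x$.

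**Theorem 1.5** *For every graph $G$ on $n$ vertices, there is a triangle-free graph $\tilde G$ on $6n+9$ vertices such that $\tilde G-v$ is bipartite for some vertex $v$, and $\mathrm{TH}(G)$ is an affine image of an affine section of a tangent cone of $\mathrm{TH}(\tilde G)$. Consequently, $s(\tilde G)\ge s(G)$.*

Applying this to $G_k$ gives the following.

**Corollary 1.6** *For every $k\ge1$, there is a graph $G$ on $24k+39$ vertices with a vertex $v$ such that $G-v$ is bipartite, so that $s(G-v)=1$, while $s(G)\ge k+1$.*

Chordal graphs are also perfect, but they behave quite differently.

**Theorem 1.7** (i) *If deleting $k$ vertices makes $G$ or $\overline G$ chordal, then $s(G)\le k+1$. The bound is attained for every $k\geq 0$.*
(ii) *If $G$ has treewidth at most $k$, then $s(G)\le k+1$. The bound is attained for every $k\ge3$.*

By (i), all odd holes and odd antiholes have $s(G)=2$.

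Section 2 collects the tools. Theorems 1.4 and 1.5 are proved in Sections 3 and 4. Section 5 derives Theorem 1.7 from a matrix version of the clique constraints.

To our knowledge, the only lower bound previously available was $s(G)\ge2$ for imperfect graphs. Fawzi [4] proved that the cone of $3\times3$ positive semidefinite matrices is not second-order cone representable, and Averkov [1] extended this to all orders and to cones of polynomials. Our lower bounds use Averkov's theorem. The new step is to find its obstruction inside the theta body, where only the diagonal of $Y$ is visible, and to do so with linearly many vertices.

Two related results measure different things. Lower bounds for a single LMI, such as the bound $d+1$ for $d$-dimensional polytopes [6], do not bound $s(G)$ from below. The classification of spectrahedral graph elliptopes in [10] concerns descriptions without auxiliary variables.

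For upper bounds, standard chordal conversion (see [7, 13]) gives order $k+2$ at treewidth $k$. Our further splitting is in the spirit of the decomposition of arrow matrices in [4, Section 4], which explains an example of Glineur, Parrilo and Saunderson.

All our results concern exact representations. We do not determine the constant in $\Theta(n)$, nor do we characterize the graphs with $s(G)=2$.

## 2. A Criterion for Large Blocks

By Theorem 1.1, $x\in\mathrm{TH}(G)$ if and only if there are vectors $c$ and $u_i$ $(i\in V)$ in a Euclidean space with
$$\|c\|=1,\qquad c\cdot u_i=\|u_i\|^2=x_i\ \ (i\in V),\qquad u_i\cdot u_j=0\ \ (ij\in E).$$
We call them a *realization* of $x$. For a clique $C$, we have $\|c-\sum_{i\in C}u_i\|^2=1-x(C)$. Hence
$$x(C)=1\iff \sum_{i\in C}u_i=c.\tag{2}$$

Let $K^*=\{w\mid w\cdot x\ge0\text{ for all }x\in K\}$.

**Lemma 2.1 ([12, Lemma 1.4 and Corollary 1.9])** *For nonempty convex sets, the property $\operatorname{sxdeg}K\le k$ is preserved by affine images, affine preimages, finite intersections, polarity and the operation $K\mapsto K^*$.*

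The property is therefore also preserved by affine sections, by the closed conic hull $K^{**}$, and by tangent cones. The theta body of an induced subgraph $G'$ is a coordinate section of $\mathrm{TH}(G)$. Together with Theorem 1.2 (ii), this gives
$$s(G')\le s(G),\qquad s(\overline G)=s(G).\tag{3}$$

**Theorem 2.2 ([1, Corollary 3])** *Let $Q$ be a closed convex cone of univariate polynomials of degree at most $2k$. Suppose that $Q$ contains the square of every polynomial of degree at most $k$, and that all members of $Q$ are nonnegative on a fixed nonempty open interval. Then $\operatorname{sxdeg}Q\ge k+1$.*

Put $h(t)=(1,t,\dots,t^k)^{\mathrm T}$.

**Lemma 2.3** *Let $K$ be convex, and let $H$ be an affine map into the symmetric matrices of order $k+1$ with $H(x)\succeq O$ on $K$. Suppose that the closed conic hull of $H(K)$ contains $h(t)h(t)^{\mathrm T}$ for all $t$ in a nonempty open interval. Then $\operatorname{sxdeg}K\ge k+1$.*

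**Proof:** Let $Q$ be the closure of the cone of polynomials $h(t)^{\mathrm T}Bh(t)$ with $B\in H(K)^*$. By Lemma 2.1, $\operatorname{sxdeg}Q\le\operatorname{sxdeg}K$. Since $H(K)^*$ contains every $B\succeq O$, the cone $Q$ contains all the required squares. The assumption on the conic hull makes every member of $Q$ nonnegative on the interval. Now apply Theorem 2.2. ■

**Lemma 2.4** *If $\bar Y\succeq O$ and the symmetric matrix $\Delta$ is positive definite on $\ker\bar Y$, then $\bar Y+\varepsilon\Delta\succeq O$ for all small $\varepsilon>0$.*

**Proof:** Split the space into the range and the kernel of $\bar Y$. For small $\varepsilon$, the first diagonal block of $\bar Y+\varepsilon\Delta$ is positive definite. Its Schur complement is $\varepsilon\Delta|_{\ker\bar Y}+O(\varepsilon^2)$, which is also positive definite. ■

## 3. Proof of Theorem 1.4

If a vector is projected alternately onto two subspaces, the squared lengths of the projections form a moment sequence on $[0,1]$ (compare Halmos [9]). The following graph imitates this process with two vertices per step.

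Let $N=2k+2$. The graph $G_k$ has vertices $a_0,\dots,a_N$ and $b_0,\dots,b_{N-1}$, and edges
$$a_ja_{j+1},\ \ a_jb_j\quad(0\le j<N),\qquad\qquad b_ja_l\quad(j+l\text{ odd}).$$
It has $4k+5$ vertices. The $a_j$ with $j$ even, the $a_j$ with $j$ odd, and the $b_j$ form three stable sets.

Each $C_j=\{a_j,a_{j+1},b_j\}$ is a clique. Let $F$ be the face of $\mathrm{TH}(G_k)$ on which $x(C_j)=1$ for all $j$. We abbreviate $x_{a_j}$ and $u_{a_j}$ to $x_j$ and $u_j$, and define
$$m_p=x_{p+2}-x_p\quad(0\le p\le 2k),\qquad H(x)=(m_{i+j})_{0\le i,j\le k}.$$

**Lemma 3.1** *$H(x)\succeq O$ for every $x\in F$.*

**Proof:** Take a realization of $x$. By (2), $u_{b_j}=c-u_j-u_{j+1}$. Hence
$$(u_j+u_{j+1})\cdot u_l=x_l\qquad(0\le j<N,\ \ j+l\text{ odd}).\tag{4}$$
Put $z_j=(-1)^j(u_{j+2}-u_j)$ for $0\le j\le 2k$. Applying (4) to the pair $(j+1,j)$ gives $u_{j+2}\cdot u_j=x_j$, and so $\|z_j\|^2=m_j$.

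For $j<2k$, we have
$$z_j-z_{j+1}=(-1)^j\bigl[(u_{j+2}+u_{j+3})-(u_j+u_{j+1})\bigr].$$
When $j+l$ is odd, (4) shows that this vector is orthogonal to $u_l$ and $u_{l+2}$, and hence to $z_l$. Thus, if $j+l$ is even and $j<l$, then
$$z_j\cdot z_l=z_j\cdot z_{l-1}=z_{j+1}\cdot z_{l-1}.$$
Iterating gives $z_j\cdot z_l=m_{(j+l)/2}$. Therefore $H(x)$ is the Gram matrix of $z_0,z_2,\dots,z_{2k}$. ■

**Lemma 3.2** *The closed conic hull of $H(F)$ contains $h(t)h(t)^{\mathrm T}$ for $0<t<1$.*

**Proof:** For $\beta=(\beta_0,\dots,\beta_{N+1})$ and $0\le j,l\le N$, define $x_j=\beta_j-\beta_{j+1}$ and
$$X_{jl}=\begin{cases}\beta_j+\beta_l-\beta_p-\beta_{p+1}&(j+l=2p),\\ \beta_p+\beta_{p+1}-\beta_{j+1}-\beta_{l+1}&(j+l=2p-1),\end{cases}\qquad Y(\beta)=\begin{pmatrix}1&x^{\mathrm T}\\ x&X\end{pmatrix}.$$
Substitution gives
$$X_{jj}=x_j,\qquad X_{j,j+1}=0,\qquad X_{jl}+X_{j+1,l}=x_l\quad(j+l\text{ odd}).$$
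Suppose that $Y(\beta)\succeq O$, and write it as the Gram matrix of $c,u_0,\dots,u_N$. By these identities, setting $u_{b_j}=c-u_j-u_{j+1}$ yields a realization of a point of $F$.

Let $\bar\beta_j=-j/3$. Then all $x_j=1/3$, and $Y(\bar\beta)$ is the Gram matrix of
$$c=\tfrac1{\sqrt3}(1,1,1),\qquad u_j=\tfrac1{\sqrt3}(1,0,0)\ \ (j\text{ even}),\qquad u_j=\tfrac1{\sqrt3}(0,1,0)\ \ (j\text{ odd}).$$
Its kernel has the basis $q_j=(-1)^j(e_{j+2}-e_j)$ $(0\le j\le2k)$, where $e_j$ is the unit vector for the row of $a_j$.

For arbitrary $\beta$, put $\Delta=Y(\beta)-Y(0)$ and $\mu_p=-\beta_p-\beta_{p+1}$. The entry $X_{jl}$ is the sum of three terms: $(-1)^{j+l}\mu_{\lceil (j+l)/2\rceil}$, a term depending only on $j$ and the parity of $l$, and a term depending only on $l$ and the parity of $j$. The last two cancel in $q_j^{\mathrm T}\Delta q_l$. With $p=\lceil (j+l)/2\rceil$, we obtain
$$q_j^{\mathrm T}\Delta q_l=\mu_{p+2}-2\mu_{p+1}+\mu_p=x_{p+2}-x_p.$$

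Let $J\subseteq(0,1)$ be an interval of positive length. Choose $\beta$ with $x_{p+2}-x_p=\int_Jt^p\,dt$ for $0\le p\le2k$. For $q=\sum_j\lambda_jq_j\ne0$, put $f=\sum_i\lambda_{2i}t^i$ and $g=\sum_i\lambda_{2i+1}t^i$. Then
$$q^{\mathrm T}\Delta q=\int_J(f^2+2tfg+tg^2)\,dt=\int_J\bigl((1-t)f^2+t(f+g)^2\bigr)\,dt>0.$$
By Lemma 2.4, $Y(\bar\beta+\varepsilon\beta)=Y(\bar\beta)+\varepsilon\Delta\succeq O$ for small $\varepsilon>0$. At the corresponding point of $F$, the value of $H$ is $\varepsilon\int_Jh(t)h(t)^{\mathrm T}dt$. Divide by $\varepsilon|J|$ and shrink $J$ to a point. ■

**Proof of Theorem 1.4.** Lemmas 2.3, 3.1 and 3.2 give $s(G_k)\ge\operatorname{sxdeg}F\ge k+1$. This proves (i).

For (ii), take the largest $k$ with $r=4k+5\le0.9\log_2n$, and fix $r$ disjoint groups of $\lfloor n/r\rfloor$ vertices. Embed $G_k$ greedily as an induced subgraph, choosing its $j$th vertex from the $j$th group. Each step examines previously unexposed pairs. The probability of failure is therefore at most $r(1-2^{-r})^{\lfloor n/r\rfloor}$, which tends to 0. On success, (3) gives $s(G)\ge k+1=0.225\log_2n-O(1)$. ■

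## 4. Proof of Theorem 1.5

Call a graph $L$ *layered* if its vertices are partitioned into $V_0=\{v\},V_1,\dots,V_4$ so that every edge joins $V_k$ and $V_{k+1}$ for some $k$, with indices modulo 5. Then $L$ is triangle-free and $L-v$ is bipartite. A *pentagon* is a cycle $P=(v,i_1,i_2,i_3,i_4)$ with $i_k\in V_k$.

The idea is to read a tight inequality for a pentagon as the energy of a taut cable, as in rigidity theory [3]. Consider the vectors
$$\bar c=\tfrac13(2,2,1),\qquad g_0=\tfrac13(1,1,-1),\qquad g_1=\tfrac12(0,1,1),$$
$$g_2=\tfrac23(1,0,0),\qquad g_3=\tfrac23(0,1,0),\qquad g_4=\tfrac12(1,0,1).$$
(Up to a permutation of coordinates, the five directions $g_k$ appear in [2].) Taking $c=\bar c$ and $u_i=g_k$ for $i\in V_k$ gives a realization of a point $\bar x\in\mathrm{TH}(L)$. Its values on the five layers are $\frac13,\frac12,\frac49,\frac49,\frac12$. Let $\bar Y$ be the Gram matrix of this realization, and let $T$ be the tangent cone of $\mathrm{TH}(L)$ at $\bar x$.

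For any realization of a point $x\in\mathrm{TH}(L)$, define
$$\zeta_i=\begin{cases}4c-2u_v-4u_i&(i\in V_1),\\ 3u_i&(i\in V_2),\\ 2c+2u_v-3u_i&(i\in V_3),\\ -2c+4u_v+4u_i&(i\in V_4).\end{cases}$$
Along a pentagon $P$, expansion gives
$$\begin{aligned}\|\zeta_{i_1}-\zeta_{i_2}\|^2&=16-12x_v-16x_{i_1}-15x_{i_2}+12\,u_v\cdot u_{i_2},\\ \|\zeta_{i_2}-\zeta_{i_3}\|^2&=4+12x_v-3x_{i_2}-3x_{i_3}-12\,u_v\cdot(u_{i_2}+u_{i_3}),\\ \|\zeta_{i_3}-\zeta_{i_4}\|^2&=16-12x_v-15x_{i_3}-16x_{i_4}+12\,u_v\cdot u_{i_3}.\end{aligned}$$
Adding these, we obtain
$$\sigma_P(x):=36-12x_v-16x_{i_1}-18x_{i_2}-18x_{i_3}-16x_{i_4}=\sum_{k=1}^3\|\zeta_{i_k}-\zeta_{i_{k+1}}\|^2.\tag{5}$$
The expansion uses only the linear equations (1). Hence (5) holds for every symmetric $Y$ satisfying (1), provided each squared norm is read as $q^{\mathrm T}Yq$ for the corresponding coefficient vector $q$.

In our realization of $\bar x$, every $\zeta_i$ equals $(2,0,0)$. Thus $\sigma_P(\bar x)=0$, and these coefficient vectors lie in $\ker\bar Y$.

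We now compare $\bar x+T$ with the families of vectors $z_i$ $(i\ne v)$ satisfying
$$\sigma_P(x)=\sum_{k=1}^3\|z_{i_k}-z_{i_{k+1}}\|^2\qquad\text{for every pentagon }P.\tag{6}$$

**Theorem 4.1** *Let $L$ be layered. Assume that $L-v$ is connected and that each of its edges lies on a pentagon.*

(i) *For every $x\in\bar x+T$, there are vectors $z_i$ satisfying (6).*

(ii) *Suppose that vectors $z_i$ and real numbers $\rho_i^+,\rho_i^-$ satisfy $\|z_i-z_j\|^2=\rho_i^++\rho_j^-$ for every edge $ij$ with $i\in V_k$, $j\in V_{k+1}$ and $1\le k\le3$. Then (6) holds for some $x\in\bar x+T$.*

**Proof:** (i) Write $x-\bar x=\lim_\nu\tau_\nu(x^\nu-\bar x)$ with $\tau_\nu\ge0$ and $x^\nu\in\mathrm{TH}(L)$. Since $\sigma_P$ is affine and vanishes at $\bar x$, we have $\tau_\nu\sigma_P(x^\nu)\to\sigma_P(x)$.

Realize all the $x^\nu$ in one finite-dimensional space. Fix a vertex $w\ne v$, and put $z_i^\nu=\sqrt{\tau_\nu}\,(\zeta_i^\nu-\zeta_w^\nu)$. By (5), $\|z_i^\nu-z_j^\nu\|$ is bounded in $\nu$ on every edge of $L-v$. By connectivity, all the $z_i^\nu$ are bounded. The limit of a convergent subsequence satisfies (6).

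(ii) Let $(\lambda_1,\dots,\lambda_4)=(-4,3,-3,4)$ be the coefficients of $u_i$ in $\zeta_i$, and put $y_i=z_i/\lambda_k$ for $i\in V_k$. On an edge $ij$ from $V_k$ to $V_{k+1}$ with $1\le k\le3$, the assumption gives
$$y_i\cdot y_j=\gamma_i^++\gamma_j^-,\qquad\text{where}\quad\gamma_i^+=\frac{\|z_i\|^2-\rho_i^+}{2\lambda_k\lambda_{k+1}},\quad\gamma_j^-=\frac{\|z_j\|^2-\rho_j^-}{2\lambda_k\lambda_{k+1}}.$$
Set $\gamma_i^-=0$ on $V_1$ and $\gamma_i^+=0$ on $V_4$.

The vectors $g_{k-1},g_{k+1}$ span $g_k^\perp$, and $(\bar c-2g_k)\cdot g_k=-\|g_k\|^2\ne0$. Hence $g_{k-1},g_{k+1},\bar c-2g_k$ form a basis of $\mathbb R^3$. For each $i\in V_k$ with $1\le k\le 4$, we can therefore choose $d_i\in\mathbb R^3$ with
$$d_i\cdot g_{k-1}=-\gamma_i^-,\qquad d_i\cdot g_{k+1}=-\gamma_i^+,\qquad d_i\cdot(\bar c-2g_k)=\|y_i\|^2.\tag{7}$$
Put $d_0=d_v=0$ and $y_0=y_v=0$. Write $\bar u_0=\bar c$, and $\bar u_i=g_k$ for $i\in V_k$. Define
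$$\Delta_{ij}=d_i\cdot\bar u_j+\bar u_i\cdot d_j+y_i\cdot y_j\qquad(i,j\in\{0\}\cup V(L)).$$
By (7), we have $\Delta_{00}=0$, $\Delta_{0i}=\Delta_{ii}$, and $\Delta_{ij}=0$ on all edges. Thus $\bar Y+\Delta$ satisfies (1). Let $x_i=\bar Y_{ii}+\Delta_{ii}$.

If $q\in\ker\bar Y$, then $\sum_iq_i\bar u_i=0$, and so
$$q^{\mathrm T}\Delta q=\Bigl\|\sum_iq_iy_i\Bigr\|^2\ge0.\tag{8}$$
For the coefficient vector $q$ of $\zeta_{i_k}-\zeta_{i_{k+1}}$, the right side is $\|z_{i_k}-z_{i_{k+1}}\|^2$. Applying (5) to $\bar Y+\Delta$ now gives (6).

It remains to show that $x-\bar x\in T$. Some positive definite matrix $Y^\circ$ satisfies (1): take $Y^\circ_{0i}=Y^\circ_{ii}=1/(|V(L)|+1)$, and $Y^\circ_{ij}=0$ for distinct vertices $i,j$. By (8), for each $\delta>0$ the matrix $\Delta_\delta=\Delta+\delta(Y^\circ-\bar Y)$ is positive definite on $\ker\bar Y$. For small $\varepsilon>0$, the matrix $\bar Y+\varepsilon\Delta_\delta$ satisfies (1) and, by Lemma 2.4, is positive semidefinite. Hence $((\Delta_\delta)_{ii}\mid i\in V(L))\in T$. Since $T$ is closed, letting $\delta\to0$ finishes the proof. ■

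**Proof of Theorem 1.5.** Introduce the labels $o$, $\infty$, and $i^+,i^-$ for $i\in V$. Let $A$ consist of the ordered pairs
$$(o,\infty),\qquad(i^+,o),\ (i^-,\infty)\ \ (i\in V),\qquad(i^+,j^-),\ (j^+,i^-)\ \ (ij\in E).$$
Construct $\tilde G$ as follows.

1. For each label $p$, take a path $p_1p_2p_3p_4$ with $p_k\in V_k$.
2. For each $i\in V$, identify $i_1^+$ with $i_1^-$, and $i_4^+$ with $i_4^-$.
3. For each $(p,q)\in A$, add the edge $p_2q_3$.
4. Join a new vertex $v$ to all of $V_1\cup V_4$.

The graph $\tilde G$ is layered, has $6n+9$ vertices, and satisfies the assumptions of Theorem 4.1. If $(p,q)\in A$ or $p=q$, let $\sigma_{pq}$ be the function (5) of the pentagon $(v,p_1,p_2,q_3,q_4)$.

For $\xi\in\mathbb R^V$, put
$$\pi_o=0,\qquad\pi_\infty=-1,\qquad\pi_{i^+}=\xi_i,\qquad\pi_{i^-}=-\xi_i.$$
We claim that $\xi\in\mathrm{TH}(G)$ if and only if some $x\in\bar x+T$ satisfies
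$$\sigma_{pq}(x)=\pi_p-\pi_q\qquad((p,q)\in A\text{ or }p=q).\tag{9}$$

Observe first that $c$ and $u_i$ $(i\in V)$ realize $\xi$ exactly when
$$\|c\|^2=1,\quad\|u_i\|^2=\xi_i,\quad\|u_i-c\|^2=1-\xi_i,\quad\|u_i-u_j\|^2=\xi_i+\xi_j\ \ (ij\in E).$$
With $w_o=0$, $w_\infty=c$ and $w_{i^+}=w_{i^-}=u_i$, these equations become
$$\|w_p-w_q\|^2=\pi_p-\pi_q\qquad((p,q)\in A).\tag{10}$$

Suppose that $\xi\in\mathrm{TH}(G)$, and take such vectors $w_p$. Put $z_{p_k}=w_p$, which respects the identifications. Set $\rho^+_{p_2}=\pi_p$ and $\rho^-_{p_3}=-\pi_p$, and let all other $\rho_i^\pm$ be zero. By (10), Theorem 4.1 (ii) applies, and (6) gives (9).

Conversely, suppose that (9) holds, and take vectors $z_i$ from Theorem 4.1 (i). Since $\sigma_{pp}(x)=0$, they have a common value $w_p$ along the path of $p$. The paths of $i^+$ and $i^-$ meet, so $w_{i^+}=w_{i^-}$. After a translation, $w_o=0$. Now (6) and (9) give (10), so $\xi\in\mathrm{TH}(G)$. This proves the claim.

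The system (9) is affine and includes the equations $\xi_i=\sigma_{i^+o}(x)$. Hence $\mathrm{TH}(G)$ is an affine image of an affine section of $T$. Lemma 2.1 gives $s(G)\le s(\tilde G)$. ■

## 5. A Representation of TH(G) by Matrix Clique Constraints

We use the completion theorem of Grone, Johnson, Sá and Wolkowicz [7]. Consider a partial symmetric matrix with specified diagonal whose specified positions form a chordal graph. If all its fully specified principal submatrices are positive semidefinite, then it has a positive semidefinite completion.

**Theorem 5.1** *Let $S\subseteq V$, and suppose that $G-S$ is chordal. Then $x\in\mathrm{TH}(G)$ if and only if there are symmetric matrices $P$ and $P_i$ $(i\in V\setminus S)$, indexed by $\{0\}\cup S$, such that*
$$P_{00}=1,\qquad P_{0a}=P_{aa}=x_a\ \ (a\in S),\qquad P_{ab}=0\ \ (a,b\in S,\ ab\in E),$$
$$(P_i)_{00}=x_i,\qquad(P_i)_{0a}=0\ \ (a\in S,\ ia\in E),$$
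$$P_i\succeq O,\qquad\sum_{i\in C}P_i\preceq P\quad(C\text{ a maximal clique of }G-S).$$

For $S=\emptyset$, these are the usual nonnegativity and clique constraints. For $S=V$, the only maximal clique is $C=\emptyset$.

**Proof:** Given a realization of $x$, let $U$ be the matrix with columns $c$ and $u_a$ $(a\in S)$. Let $\Pi_i$ be the orthogonal projection onto the span of $u_i$. Then $\Pi_ic=u_i$, and $\sum_{i\in C}\Pi_i\preceq I$ for every clique $C$. Hence $P=U^{\mathrm T}U$ and $P_i=U^{\mathrm T}\Pi_iU$ satisfy all the conditions.

Conversely, let $e$ be the unit vector for the index 0, and define a partial matrix $Y$ as follows. Its block on $\{0\}\cup S$ is $P$. For $i\notin S$, its column $i$ has the entries $P_ie$ in the rows $\{0\}\cup S$, and $Y_{ii}=x_i$. On the edges of $G-S$, put $Y_{ij}=0$.

The specified positions form a chordal graph with maximal cliques $\{0\}\cup S\cup C$. On such a clique, the quadratic form of $Y$ at $(q,\lambda)$ is
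$$q^{\mathrm T}\Bigl(P-\sum_{i\in C}P_i\Bigr)q+\sum_{i\in C}(q+\lambda_ie)^{\mathrm T}P_i(q+\lambda_ie)\ge0.\tag{11}$$
Thus $Y$ has a positive semidefinite completion, and this completion satisfies (1). ■

**Proof of Theorem 1.7.** The upper bound in (i) follows from Theorem 5.1 and (3).

For the upper bound in (ii), take a chordal supergraph of $G$ whose cliques have at most $k+1$ vertices. By the completion theorem, it suffices to impose (1) together with positive semidefiniteness of $Y$ on $\{0\}\cup B$ for each maximal clique $B$.

Choose $i\in B$, and let $P$ be the block of $Y$ on $\{0\}\cup(B\setminus\{i\})$. The condition for $B$ holds exactly when there is a matrix $P_i$ with $O\preceq P_i\preceq P$ such that $P_ie$ agrees with column $i$ of $Y$ on these rows. Necessity follows from the projection $\Pi_i$ as above, and sufficiency follows from (11) with $C=\{i\}$. These LMIs have order at most $k+1$.

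We now prove sharpness. Let $R_k$ have vertices $a_0,\dots,a_k$ and, for each pair $i<j$, four further vertices $b^1,b^2,b^3,b^4$ private to that pair. For each pair, its edges are those of the cycle $(a_j,b^1,b^2,b^3,b^4)$, together with $a_ib^1$ and $a_ib^2$.

After $a_1,\dots,a_k$ are deleted, every remaining cycle is a triangle, so the graph is chordal. Moreover, $R_k$ has treewidth at most $\max\{k,3\}$. Indeed, for each pair, attach the bag $\{a_i,a_j,b^1,b^2\}$ to a central bag $\{a_0,\dots,a_k\}$, and attach $\{a_j,b^2,b^3,b^4\}$ to the new bag. It thus suffices to show that $s(R_k)\ge k+1$.

Let $F$ be the face of $\mathrm{TH}(R_k)$ on which $x(C)=1$ for the cliques $\{a_i,b^1,b^2\}$, $\{b^2,b^3\}$ and $\{b^4,a_j\}$ of every pair. By (2), a realization of $x\in F$ satisfies
$$u_{b^3}=u_{a_i}+u_{b^1},\qquad u_{b^2}=c-u_{b^3},\qquad u_{b^4}=c-u_{a_j}.\tag{12}$$
The edges $a_jb^1$ and $b^3b^4$ then give $u_{a_i}\cdot u_{a_j}=u_{b^3}\cdot u_{a_j}=x_{b^3}$. Hence the Gram matrix of $u_{a_0},\dots,u_{a_k}$ is a linear function $H(x)\succeq O$ of $x\in F$.

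Let $X$ be positive definite with $X_{ij}>X_{ii}$ for $i<j$. Choose vectors $w_0,\dots,w_k$ with Gram matrix $X$. Choose further vectors $w_{ij}$, orthogonal to one another and to every $w_l$, with $\|w_{ij}\|^2=X_{ij}-X_{ii}$. All these vectors are linearly independent, so their span contains a vector $d$ with $d\cdot w=\|w\|^2$ for each of them.

For small $\varepsilon>0$, take a unit vector $c$, in one more dimension, whose projection onto this span is $\varepsilon d$. Put $u_{a_i}=\varepsilon w_i$ and $u_{b^1}=\varepsilon w_{ij}$, and define the other vectors by (12). Each of these vectors satisfies $c\cdot u=\|u\|^2$. Orthogonality is immediate on all edges except $b^3b^4$, where
$$u_{b^3}\cdot u_{b^4}=\varepsilon^2\bigl(X_{ii}+\|w_{ij}\|^2\bigr)-\varepsilon^2X_{ij}=0.$$
Thus $\varepsilon^2X\in H(F)$.

For $t>1$ and small $\delta>0$, this applies to $X=h(t)h(t)^{\mathrm T}+\delta I$. Letting $\delta\to0$ and using Lemma 2.3, we obtain $s(R_k)\ge k+1$. ■

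## References

Statement and section numbers in [1], [4] and [12] refer to the arXiv versions.

[1] G. Averkov: Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM Journal on Applied Algebra and Geometry*, **3** (2019) 128–151. arXiv:1806.08656.

[2] A. Cabello, P. Badziąg, M. Terra Cunha and M. Bourennane: Simple Hardy-like proof of quantum contextuality. *Physical Review Letters*, **111** (2013) 180404.

[3] R. Connelly: Rigidity and energy. *Inventiones Mathematicae*, **66** (1982) 11–33.

[4] H. Fawzi: On representing the positive semidefinite cone using the second-order cone. *Mathematical Programming*, **175** (2019) 109–118. arXiv:1610.04901.

[5] T. Fujie and A. Tamura: On Grötschel-Lovász-Schrijver's relaxation of stable set polytopes. *Journal of the Operations Research Society of Japan*, **45** (2002) 285–292.

[6] J. Gouveia, R. Z. Robinson and R. R. Thomas: Polytopes of minimum positive semidefinite rank. *Discrete & Computational Geometry*, **50** (2013) 679–699.

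[7] R. Grone, C. R. Johnson, E. M. Sá and H. Wolkowicz: Positive definite completions of partial Hermitian matrices. *Linear Algebra and its Applications*, **58** (1984) 109–124.

[8] M. Grötschel, L. Lovász and A. Schrijver: Relaxations of vertex packing. *Journal of Combinatorial Theory, Series B*, **40** (1986) 330–343.

[9] P. R. Halmos: Two subspaces. *Transactions of the American Mathematical Society*, **144** (1969) 381–389.

[10] M. Laurent, F. M. Mascarin and S. Telen: The algebraic boundary of graph elliptopes. arXiv:2605.02484, 2026.

[11] L. Lovász and A. Schrijver: Cones of matrices and set-functions and 0-1 optimization. *SIAM Journal on Optimization*, **1** (1991) 166–190.

[12] C. Scheiderer: Second-order cone representation for convex sets in the plane. *SIAM Journal on Applied Algebra and Geometry*, **5** (2021) 114–139. arXiv:2004.04196.

[13] R. Y. Zhang and J. Lavaei: Sparse semidefinite programs with guaranteed near-linear time complexity via dualized clique tree conversion. *Mathematical Programming*, **188** (2021) 351–393.
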